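# From Robustness to Private Quantum Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many copies of an unknown quantum state are needed to learn it under differential privacy, when each copy belongs to a different individual. For states of rank at most $r$ in dimension $d$, trace-distance error $\alpha$, and privacy parameters $\varepsilon\le1$ and $0\le\delta\le\varepsilon/3$, the answer is
$$\Theta\left(\frac{rd}{\alpha^2}+\frac{r\sqrt{d\cdot\min\{d,\log(\varepsilon/\delta)\}}}{\alpha\varepsilon}\right).$$
Our measurements are private on all inputs, including entangled ones. For pure privacy, we adapt the robust-to-private transformation of Asi, Ullman, and Zakynthinou to quantum data, where the scores of different candidates do not commute. The same transformation gives the optimal rate in Bures distance and tolerates adversarially corrupted copies. For approximate privacy, we show that a Gaussian measurement of all matrix entries at once saves up to a factor of $\sqrt d$. A single lower bound matches both measurements.

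## 1 Introduction

*Quantum state tomography* is the quantum counterpart of learning a distribution: given $n$ copies of a $d$-dimensional state $\rho$, output a matrix close to $\rho$. For states of rank at most $r$ and trace-distance error $\alpha$, it takes $\Theta(rd/\alpha^2)$ copies [OW16, HHJWY17, SSW25]. The copies must be measured jointly. Measuring them one at a time requires $\Omega(d^3/\alpha^2)$ copies when $r=d$, even adaptively [CHLLS23].

*Differential privacy* (DP) [DMNS06] limits the influence of any one individual on the output of an analysis. Aaronson and Rothblum [AR19] defined it for measurements of $n$ quantum registers, one per individual. To our knowledge, the copy complexity of tomography under their definition has not been determined.

The standard routes to a private estimator are expensive here. Running a classical DP algorithm on single-copy outcomes inherits the $d^3$ lower bound. Subsample-and-aggregate [NRS07] permits joint measurements, but it multiplies $rd/\alpha^2$ by the number of blocks, which is $\Omega(1/\varepsilon)$.

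For classical data, Asi, Ullman, and Zakynthinou [AUZ23], and concurrently Hopkins, Kamath, Majid, and Narayanan [HKMN23], found a better route. Score each candidate by the number of samples that must change before a robust estimator accepts it, and run the exponential mechanism. For quantum data these scores are noncommuting observables, so they have no joint values from which to sample. In this paper we show that the idea can still be carried out, and we use it to settle the cost of private tomography.

### 1.1 Our Contributions

Let $\Theta_r$ be the set of states on $\mathbb C^d$ of rank at most $r$. Let $n^*(\alpha,\varepsilon,\delta)$ be the least $n$ for which some $(\varepsilon,\delta)$-DP measurement, given $\rho^{\otimes n}$ for any $\rho\in\Theta_r$, returns a state within trace distance $\alpha$ of $\rho$ with probability at least $0.99$.

**Theorem 1.1.** *There is a constant $\alpha_0>0$ such that, for all $d\ge2$, $1\le r\le d$, $0<\alpha\le\alpha_0$, $0<\varepsilon\le1$, and $0\le\delta\le\varepsilon/3$,*
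$$n^*(\alpha,\varepsilon,\delta)=\Theta\left(\frac{rd}{\alpha^2}+\frac{r\sqrt{d\ell}}{\alpha\varepsilon}\right),\qquad \ell=\min\{d,\log(\varepsilon/\delta)\}.$$
*The upper bound is private on all states. The lower bound holds even if privacy is required only on product states.*

Thus pure privacy costs only a constant factor exactly when $\varepsilon\gtrsim\alpha$, and approximate privacy does so exactly when $\varepsilon\gtrsim\alpha\sqrt{\ell/d}$.

**From robustness to privacy with noncommuting scores.** Our first tool converts robust tests between pairs of states into a private estimator.

**Theorem 1.2** (Informal, Theorem 3.3). *Consider a unitarily invariant family of states of dimension $D$. Suppose that states at distance about $\alpha$ can be told apart by tests that tolerate a fraction $\tau$ of corruptions, where*
$$\tau\gtrsim\frac{D+\log(1/\beta)}{n\varepsilon}.$$
*Then an $\varepsilon$-DP measurement has error at most $\alpha$ with probability $1-\beta$.*

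The difficulty is normalization. The exponential mechanism divides each weight by the sum of all weights, and this does not preserve multiplicative closeness of noncommuting operators. We average the weights over the unitary group. Their sum then commutes with every weight, and also with an approximation to the sum that ignores any chosen register.

**Applications for pure DP.** The transformation gives the case $\ell=d$ of Theorem 1.1. In Bures distance it gives $O(rd/(\alpha^2\varepsilon))$ copies, which is optimal for $r\ge2$ and $d\ge3$. The trace-distance estimator also tolerates corruption of an $\Omega(\alpha)$ fraction of the copies.

**An improvement for approximate DP.** When $\log(\varepsilon/\delta)<d$, we instead measure all entries of the matrix together, with Gaussian noise. We express the effect of one register as multiplication of a Gaussian density by a function with mean one and small gradient. This holds however that register is entangled with the others.

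We make no claim of computational efficiency.

### 1.2 Related Work

**Robustness and privacy.** The inverse-sensitivity mechanism was studied by Asi and Duchi [AD20] and applied to robust estimators in [AUZ23, HKMN23]. Those transformations accept any robust estimator, whereas ours needs pairwise tests and unitary symmetry. Building estimators from robust tests and local packing numbers is due to Le Cam [LeC73] and Birgé [Bir83]. Private tournaments appear in [BKSW19].

**Private and robust quantum learning.** The private and gentle algorithms of [AR19] concern counting queries and shadow tomography. Local models, which constrain each copy's measurement separately, are studied in [BJS26, NBL26]. Aliakbarpour et al. [ABCL25] study tomography when single-copy *outcomes* are corrupted, while our robustness corollary concerns corrupted *copies*. Our normalization is that of the pretty good measurement, which Haah et al. [HHJWY17] applied to tomography with different, non-private weights.

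**Gaussian mechanisms and lower bounds.** Our second measurement is a pointer measurement in the style of Arthurs and Kelly [AK65]. It is an analogue of the classical matrix Gaussian mechanism [DTTZ14]. Our lower bound uses integration by parts, as in fingerprinting and score attacks [BUV14, CWZ23], on the projector states used in [HHJWY17, SSW25].

### 1.3 Organization

Section 2 gives background. Section 3 develops the transformation, and Section 4 applies it to pure DP. Section 5 treats approximate DP. Section 6 proves the lower bounds and completes the proof of Theorem 1.1. Appendix A contains routine estimates.

## 2 Preliminaries and Background

**Additional Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. The trace and Bures distances are
$$\Delta_{\rm tr}(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad \Delta_{\rm B}(\rho,\sigma)=\big(2-2\|\sqrt\rho\sqrt\sigma\|_1\big)^{1/2}.$$
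For an operator $A$ on $(\mathbb C^d)^{\otimes n}$, put $\langle A\rangle_\rho=\operatorname{Tr}(\rho^{\otimes n}A)$ and $A^U=U^{\otimes n}A(U^\dagger)^{\otimes n}$. Integrals $dU$ use the Haar probability measure. The letters $c,C$ denote positive absolute constants.

We use one consequence of Schur–Weyl duality: an operator that commutes with every $U^{\otimes n}$ is a linear combination of permutations of the registers.

### 2.1 Differential Privacy

States $\Omega,\Omega'$ on $n$ registers are *neighbors* if $\operatorname{Tr}_i\Omega=\operatorname{Tr}_i\Omega'$ for some $i$. This includes the neighbors of [AR19], which differ by a channel on one register. The two relations agree on product states.

**Definition 2.1.** A measurement $M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[M(\Omega)\in S]\le e^\varepsilon\Pr[M(\Omega')\in S]+\delta$$
for all neighbors $\Omega,\Omega'$ and all measurable $S$. When $\delta=0$ we call it $\varepsilon$-DP.

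**Definition 2.2.** An operator $A\succ0$ is *$a$-smooth* if, for every $i$, there is an operator $F\succ0$ that acts as the identity on register $i$ and satisfies $F\preceq A\preceq e^aF$. We call $F$ a *witness* for register $i$.

Sums and inverses of $a$-smooth operators are $a$-smooth, and so is $A^U$ if $A$ is. If $X$ is Hermitian with spectrum in an interval of length one, then $(e^{aX})^{\otimes n}$ is $a$-smooth. A measurement whose elements are all $a$-smooth is $a$-DP, because neighbors give the appropriate witness the same expectation.

### 2.2 Inverse-sensitivity Mechanism

For a classical estimator $f$, let $\operatorname{len}(S;t)$ be the least number of samples of $S$ that must be replaced to make $f$ output $t$. The inverse-sensitivity mechanism draws $t$ with weight $\exp(-\varepsilon\operatorname{len}(S;t)/2)$. If $f$ is robust, inaccurate candidates have large $\operatorname{len}$, and a volume bound shows that their total weight is small [AUZ23].

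We use a relaxation of this score. Suppose $t$ is accepted when several sums over the sample are all nonpositive, and each summand ranges over an interval of length one. The positive part of the largest sum is then a lower bound on the number of replacements needed. We replace this maximum by a soft maximum, which also makes sense for operators.

## 3 Transformations between Robust and Private Measurements

Throughout this section, $\Theta$ is a unitarily invariant set of states and $\Delta$ is a bounded, continuous, unitarily invariant metric on it.

### 3.1 Robust to Private

We begin with an exponential mechanism for operator weights. Let $\mathcal N\subset\Theta$ be finite. For $\sigma\in\mathcal N$, let $W_\sigma$ be an $a$-smooth operator that commutes with all permutations of the registers. Define
$$Z=\sum_{\sigma\in\mathcal N}\int W_\sigma^U\,dU,\qquad E_{\sigma,U}=Z^{-1/2}W_\sigma^UZ^{-1/2}.\tag{1}$$
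The operators $E_{\sigma,U}\,dU$ form a measurement. On outcome $(\sigma,U)$ we return $U\sigma U^\dagger$.

**Theorem 3.1** (Operator weights). *Every $E_{\sigma,U}$ is $2a$-smooth, so the measurement is $2a$-DP. Suppose further that every $\rho\in\Theta$ satisfies*
$$\min_{\sigma\in\mathcal N}\langle W_\sigma^{-1}\rangle_\rho\le A,\qquad \sum_{\sigma\in\mathcal N:\,\Delta(\sigma,\rho)>\alpha}\langle W_\sigma\rangle_\rho\le B.$$
*Then, on input $\rho^{\otimes n}$ with $\rho\in\Theta$, the error exceeds $\alpha$ with probability at most $\sqrt{AB}$.*

*Proof.* We start with privacy. Fix a register $i$ and witnesses $F_\sigma$ for the $W_\sigma$, and put $\bar F=\sum_\sigma\int F_\sigma^U\,dU$. Then $\bar F$ acts as the identity on register $i$, and $\bar F\preceq Z\preceq e^a\bar F$.

Both $Z$ and $\bar F$ commute with every $U^{\otimes n}$, so both are linear combinations of permutations. Both $Z$ and $W_\sigma^U$ commute with every permutation. Hence $Z$, $\bar F$, and $W_\sigma^U$ commute pairwise, and
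$$e^{-a}\bar F^{-1/2}W_\sigma^U\bar F^{-1/2}\preceq E_{\sigma,U}\preceq\bar F^{-1/2}W_\sigma^U\bar F^{-1/2}.$$
With $F'=\bar F^{-1/2}F_\sigma^U\bar F^{-1/2}$, this gives $e^{-a}F'\preceq E_{\sigma,U}\preceq e^aF'$. Since $F'$ acts as the identity on register $i$, smoothness follows.

For accuracy, let $W_{\rm bad}$ be the part of the sum and integral defining $Z$ on which $\Delta(U\sigma U^\dagger,\rho)>\alpha$. The second hypothesis, applied to each $U^\dagger\rho U$, gives $\langle W_{\rm bad}\rangle_\rho\le B$.

Let $\sigma(U)$ attain the minimum in the first hypothesis for $U^\dagger\rho U$. Inversion is order reversing and operator convex, so
$$Z^{-1}\preceq\Big(\int W_{\sigma(U)}^U\,dU\Big)^{-1}\preceq\int\big(W_{\sigma(U)}^{-1}\big)^U\,dU.$$
Therefore $\langle Z^{-1}\rangle_\rho\le A$.

The failure probability is $\langle Z^{-1}W_{\rm bad}\rangle_\rho$. The two factors commute, and their product lies between $0$ and $I$, so it is at most its square root. By Cauchy–Schwarz,
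$$\langle Z^{-1}W_{\rm bad}\rangle_\rho\le\langle Z^{-1/2}W_{\rm bad}^{1/2}\rangle_\rho\le\sqrt{AB}.\qquad\square$$

We obtain the weights from robust tests.

**Definition 3.2.** The pair $(\Theta,\Delta)$ has *$(\tau,a,\alpha)$-robust tests* if the following holds whenever $\sigma,\sigma'\in\Theta$ have distance $t\ge\alpha/2$. There is a Hermitian matrix $X=X_{\sigma,\sigma'}$, with spectrum in an interval of length one, such that for $\rho\in\Theta$,
$$\operatorname{Tr}(\rho e^{aX})\le e^{-a\tau t/\alpha}\ \text{ if }\Delta(\rho,\sigma)\le\tfrac t{20},\qquad \operatorname{Tr}(\rho e^{-aX})\le e^{-a\tau t/\alpha}\ \text{ if }\Delta(\rho,\sigma')\le\tfrac t{20}.$$
It has *dimension* $D\ge1$ if every $s$-separated subset of a ball of radius $t$ has at most $(1+4t/s)^D$ points, for all $s,t>0$.

To interpret the first condition, measure $X$ on each copy and add the results. Except with probability $e^{-na\tau/4}$, the sign of the sum identifies the nearby hypothesis even after a fraction $\tau/4$ of the results are altered.

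**Theorem 3.3** (Robust-to-private). *Suppose $(\Theta,\Delta)$ has dimension $D$ and $(\tau,a,\alpha)$-robust tests, and that $K:=na\tau\ge24D$. Then some measurement with $2a$-smooth elements has error at most $\alpha$ with probability at least $1-2e^{-K/8}$, for every $\rho\in\Theta$.*

*Proof.* Let $\mathcal N$ be a maximal $(\alpha/40)$-separated subset of $\Theta$, and set
$$W_\sigma=\Big(I+\sum_{\sigma'\in\mathcal N:\,\Delta(\sigma,\sigma')\ge\alpha/2}\big(e^{aX_{\sigma,\sigma'}}\big)^{\otimes n}\Big)^{-1}.$$
These are the soft inverse-sensitivity weights of Section 2.2. They are $a$-smooth and commute with permutations.

Fix $\rho\in\Theta$ and choose $\pi\in\mathcal N$ within $\alpha/40$ of it. For $j\ge1$, at most $(81+80j)^D\le161^{jD}$ net points have distance from $\pi$ in $[j\alpha/2,(j+1)\alpha/2)$. Since $161^D\le e^{K/4}$,
$$\Sigma:=\sum_{\sigma\in\mathcal N:\,\Delta(\sigma,\pi)\ge\alpha/2}e^{-K\Delta(\sigma,\pi)/\alpha}\le\sum_{j\ge1}161^{jD}e^{-jK/2}\le2e^{-K/4}.$$
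The first test inequality gives $\langle W_\pi^{-1}\rangle_\rho\le1+\Sigma\le2$.

If $\Delta(\sigma,\rho)>\alpha$, then $\Delta(\sigma,\pi)\ge\alpha/2$, so $W_\sigma\preceq(e^{-aX_{\sigma,\pi}})^{\otimes n}$. By the second test inequality, the sum of $\langle W_\sigma\rangle_\rho$ over these $\sigma$ is at most $\Sigma$. Now apply Theorem 3.1 with $A=2$ and $B=2e^{-K/4}$. $\square$

### 3.2 Private to Robust

As in the classical setting, group privacy gives robustness. Call $\Omega$ a *$k$-corruption* of $\rho^{\otimes n}$ if $\rho^{\otimes n}=\sum_SA_S$ and $\Omega=\sum_SB_S$, where $S$ ranges over sets of at most $k$ registers, $A_S,B_S\succeq0$, and $\operatorname{Tr}_SA_S=\operatorname{Tr}_SB_S$. For example, an adversary may measure a purification of the data, use the result to choose $k$ registers, and overwrite them.

**Theorem 3.4** (Private-to-robust). *On any $k$-corruption of $\rho^{\otimes n}$ with $k\le n\tau/64$, the measurement of Theorem 3.3 has error at most $\alpha$ with probability at least $1-2e^{-K/16}$.*

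*Proof.* Let $\mathcal E_i(E)=\operatorname{Tr}_i(E)\otimes I_i/d$, and let $\mathcal E_S$ be the composition of these positive maps over $i\in S$. A $2a$-smooth $E$ satisfies $e^{-2a}\mathcal E_i(E)\preceq E\preceq e^{2a}\mathcal E_i(E)$. Iterating gives $e^{-2ak}\mathcal E_S(E)\preceq E\preceq e^{2ak}\mathcal E_S(E)$, so $\operatorname{Tr}(EB_S)\le e^{4ak}\operatorname{Tr}(EA_S)$. Summing over $S$, the failure probability grows by a factor of at most $e^{4ak}\le e^{K/16}$. $\square$

## 4 Applications for Pure DP

By Proposition A.1, $\Theta_r$ has dimension $8rd$ in both of our metrics. It remains to supply tests. Let $\alpha,\varepsilon,\beta\in(0,1]$.

### 4.1 Trace Distance

**Corollary 4.1.** *An $\varepsilon$-DP measurement learns every $\rho\in\Theta_r$ to trace distance $\alpha$ with probability $1-\beta$ from*
$$n=O\left(\big(rd+\log(1/\beta)\big)\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\right)$$
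*copies, even if up to $\alpha n/512$ of them are corrupted.*

*Proof.* Let $a=\min\{\alpha,\varepsilon\}/2$. Given $\sigma,\sigma'$ at distance $t\ge\alpha/2$, choose a projector $\Pi$ with $\operatorname{Tr}\Pi(\sigma'-\sigma)=t$, and set
$$X=\Pi-\tfrac12\operatorname{Tr}\big(\Pi(\sigma+\sigma')\big)I.$$
If $\Delta_{\rm tr}(\rho,\sigma)\le t/20$, then $\operatorname{Tr}\rho X\le-t/4$. Hoeffding's lemma and $a\le t$ give
$$\operatorname{Tr}\rho e^{aX}\le e^{-at/4+a^2/8}\le e^{-at/8}.$$
The other inequality is symmetric, so these tests are $(\alpha/8,a,\alpha)$-robust. Apply Theorems 3.3 and 3.4. $\square$

### 4.2 Bures Distance

**Corollary 4.2.** *An $\varepsilon$-DP measurement learns every $\rho\in\Theta_r$ to Bures distance $\alpha$ with probability $1-\beta$ from $O\big((rd+\log(1/\beta))/(\alpha^2\varepsilon)\big)$ copies.*

*Proof.* Proposition A.2 gives $(\alpha^2/64,\varepsilon/16,\alpha)$-robust tests. Apply Theorem 3.3. $\square$

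## 5 Improved Measurement for Approximate DP

**Theorem 5.1.** *Let $\alpha,\varepsilon\in(0,1]$ and $0<\delta\le\varepsilon/3$. For sufficiently large absolute constants $C_1,C_2$, let*
$$s=C_1\Big(\frac d{\alpha^2}+\frac{\log(\varepsilon/\delta)}{\varepsilon^2}\Big),\qquad n\ge\frac{C_2\,r\sqrt{ds}}\alpha.$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-DP, and it learns every $\rho\in\Theta_r$ to trace distance $\alpha$ with probability at least $0.99$.*

### 5.1 Gaussian Measurement

Let $\mathbb H$ be the real space of Hermitian $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}XY$. Write $N(0,s)$ for the Gaussian on $\mathbb H$ with covariance $sI$, and $\varphi_s$ for its density. We use three standard facts.

- **(G1)** If $g\sim N(0,1)$ and $u\ge0$, then $\mathbb Ee^{u\|g\|}\le e^{Cu\sqrt d+u^2/2}$. This follows from $\mathbb E\|g\|\le C\sqrt d$ and Gaussian concentration.
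- **(G2)** If $z\sim N(0,s)$, $f$ is smooth, and $p\ge2$, then $\|f(z)-\mathbb Ef(z)\|_{L^p}\le C\sqrt{ps}\,\big\|\|\nabla f(z)\|_F\big\|_{L^p}$ [Pis86].
- **(G3)** If $f$ is entire with at most exponential growth, and $g,g'$ are independent copies of a centered Gaussian, then $\mathbb Ef(w+g+ig')=f(w)$. This is the mean value property, since $g+ig'$ is invariant under multiplication by a phase.

Let $\mathcal X=\{X\in\mathbb H:\|X\|\le1,\ \operatorname{rank}X\le2r\}$ and $\|Y\|_{\mathcal X}=\max_{X\in\mathcal X}\langle X,Y\rangle$. This norm equals $\|Y\|_1$ when $Y$ has rank at most $2r$.

The measurement uses an auxiliary *pointer* with Hilbert space $L^2(\mathbb H)$, position variable $H$, and momentum $\mathsf P=-i\nabla$.

> **Algorithm 1** (Gaussian tomography)
>
> 1. Prepare the pointer in the state $\phi=\sqrt{\varphi_v}$, where $v=1/(4s)$.
> 2. For each register $j$, apply the unitary $V_j$ that acts on it by $e^{iH}$, controlled on the pointer position $H$.
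> 3. Measure $\mathsf P$ and add independent $N(0,2s)$ noise, obtaining $y\in\mathbb H$.
> 4. Return $\hat\rho\in\Theta_r$ minimizing $\|y-n\hat\rho\|_{\mathcal X}$.

### 5.2 Privacy

For $h,x\in\mathbb H$, define the coherent state $c_{h,x}(H)=(2\pi)^{-d^2/2}e^{i\langle x,H\rangle}\phi(H-h)$. By Plancherel's theorem, $\iint|c_{h,x}\rangle\langle c_{h,x}|\,dh\,dx=I$. The next lemma describes the effect of one register in terms of these states.

**Lemma 5.2.** *For $s\ge d$, there is a $d\times d$ matrix function $L$ such that, for every $y$,*
$$V_j^\dagger\,\varphi_{2s}(y-\mathsf P)\,V_j=\iint|c_{h,x}\rangle\langle c_{h,x}|\otimes\varphi_s(y-x)L(h,y-x)\,dh\,dx.\tag{2}$$
*For every $h$, we have $\mathbb E_{z\sim N(0,s)}L(h,z)=I$, and the derivative of $L(h,z)$ in $z$ along $Y\in\mathbb H$ has norm at most $(C/s)e^{\|z\|/s}\|Y\|$.*

*Proof.* The function $F(h,T)=e^{-i(h+T/2)}e^{i(h-T/2)}$ is entire with at most exponential growth. For independent $\xi\sim N(0,v)$ and $\zeta\sim N(0,1/s)$, put
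$$L(h,z)=\mathbb E\,F(h+i\xi,\ \zeta+iz/s).$$
By (G3), $\mathbb E_zL(h,z)=\mathbb EF(h+i\xi,0)=I$.

The two exponents in this expression have Hermitian parts $\pm\xi+z/(2s)$. For Hermitian $A,B$ we have $\|e^{iA+B}\|\le e^{\|B\|}$. Also $\mathbb Ee^{2\|\xi\|}\le C$ by (G1). Hence $\|L(h,z)\|\le Ce^{\|z\|/s}$, and Duhamel's formula gives the derivative bound.

In particular, both sides of (2) are bounded operators, and it suffices to compare their integral kernels at $(H,H')$. Write $\bar H=(H+H')/2$, $T=H-H'$, and $b=(2\pi)^{-d^2}e^{i\langle y,T\rangle}$. The kernel on the left is
$$b\,e^{-s\|T\|_F^2}F(\bar H,T).$$
Since $\phi(H-h)\phi(H'-h)=\varphi_v(\bar H-h)e^{-s\|T\|_F^2/2}$, the kernel on the right is
$$b\,e^{-s\|T\|_F^2/2}\,\mathbb E\big[e^{-i\langle z,T\rangle}L(\bar H+\xi',z)\big],$$
where $\xi'\sim N(0,v)$ and $z\sim N(0,s)$ are independent. Complete the square and shift the contour from $z$ to $z-isT$. The right kernel becomes
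$$b\,e^{-s\|T\|_F^2}\,\mathbb E\,F(\bar H+\xi'+i\xi,\ T+\zeta+iz/s),$$
which equals the left kernel by (G3). $\square$

*Proof of privacy in Theorem 5.1.* Fix an input $\Omega$ and a register $j$. The unitaries $V_i$ commute, so we may apply $V_j$ last. Let $\Gamma$ be the joint state of the pointer and register $j$ just before it. Write
$$\langle c_{h,x}|\Gamma|c_{h,x}\rangle=\nu(h,x)\,\chi_{h,x},$$
where $\nu$ is a probability density and $\chi_{h,x}$ is a state on $\mathbb C^d$. The density $\nu$ depends only on the pointer marginal of $\Gamma$, and hence only on $\operatorname{Tr}_j\Omega$.

Put $f_{h,x}(z)=\operatorname{Re}\operatorname{Tr}(\chi_{h,x}L(h,z))$. By (2), the law $\mu_\Omega$ of $y$ has density
$$\iint\nu(h,x)\,\varphi_s(y-x)\,f_{h,x}(y-x)\,dh\,dx.$$
Let $q$ be the probability distribution obtained by replacing each $f_{h,x}$ by $1$.

Set $\eta=\varepsilon/4$ and $p=1+\log(\varepsilon/\delta)\ge2$. Each $f=f_{h,x}$ has mean one under $N(0,s)$ and satisfies $\|\nabla f(z)\|_F\le(C/s)e^{\|z\|/s}$. Since $s\ge\max\{d,p\}$, (G1) and (G2) give
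$$\|f-1\|_{L^p}\le C\sqrt{p/s}\le\eta/e$$
for large $C_1$. As $(u-\eta)_+\le u^p/\eta^{p-1}$ for $u\ge0$, we get $\mathbb E(|f-1|-\eta)_+\le\eta e^{-p}\le\delta/4$. Therefore every measurable $S$ satisfies
$$|\mu_\Omega(S)-q(S)|\le\eta\,q(S)+\delta/4.$$
A neighbor $\Omega'$ at register $j$ has the same $q$. Thus
$$\mu_\Omega(S)\le\frac{1+\eta}{1-\eta}\Big(\mu_{\Omega'}(S)+\frac\delta4\Big)+\frac\delta4\le e^\varepsilon\mu_{\Omega'}(S)+\delta.$$
The last step of the algorithm is post-processing. $\square$

### 5.3 Accuracy

We take a union bound over $e^{O(rd)}$ test matrices. The event that $e^{iH}$ rotates the state by a large amount is too likely to be charged once per test. We therefore remove it first, using an analytic cutoff that appears only in the proof.

*Proof of accuracy in Theorem 5.1.* Let $\psi$ purify $\rho$. After step 2, the joint wave function is $\Psi(H)=\phi(H)(e^{iH}\psi)^{\otimes n}$. Define
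$$Q(H)=\operatorname{Tr}\rho H^2,\qquad\kappa=\frac{sr}{100},\qquad\theta(H)=e^{-\kappa Q(H)}\sum_{j=0}^{rd}\frac{(\kappa Q(H))^j}{j!}.$$
For $H\in\mathbb H$, the number $1-\theta(H)$ is the probability that a Poisson variable of mean $\kappa Q(H)$ exceeds $rd$. It is thus at most $\min\{1,\kappa Q(H)/(rd)\}$. Since $Q$ has mean $vd$ under $\varphi_v$,
$$\|\Psi-\theta\Psi\|^2\le\kappa v/r=1/400.\tag{3}$$

Let $\tilde\mu$ be the subprobability law of $y$ when step 3 is applied to $\theta\Psi$. Fix $X\in\mathcal X$ and $0\le\lambda\le1/2$. The function $\theta\Psi$ is entire, and the bounds below show that it has Gaussian decay on horizontal strips. By Plancherel's theorem,
$$\int e^{2\lambda\langle X,y\rangle}d\tilde\mu(y)\le e^{8sr\lambda^2}\int\|(\theta\Psi)(H-i\lambda X)\|^2\,dH,\tag{4}$$
where the prefactor accounts for the added noise and uses $\|X\|_F^2\le2r$. We bound the three factors of the integrand, writing $Q=Q(H)$.

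First, $|\phi(H-i\lambda X)|^2\le\varphi_v(H)e^{4sr\lambda^2}$.

Second, $Q(\cdot)$ is a positive semidefinite quadratic form with $Q(X)\le1$. Hence $Q(H-i\lambda X)$ has real part at least $Q-\lambda^2$ and modulus at most $Q+\lambda^2$. Using $\sum_{j\le rd}u^j/j!\le2^{rd}e^{u/2}$ for $u\ge0$, we obtain
$$|\theta(H-i\lambda X)|^2\le4^{rd}e^{-\kappa Q+3\kappa\lambda^2}.$$

Third, let $g(\lambda)=\|e^{iH+\lambda X}\psi\|^2$. Since $\|e^{iuH}\psi-\psi\|\le u\sqrt Q$,
$$g'(0)=2\int_0^1\langle e^{iuH}\psi,Xe^{iuH}\psi\rangle\,du\le2\langle X,\rho\rangle+2\sqrt Q.$$
By the Dyson series, the $j$th Taylor coefficient of $g$ has modulus at most $2^j/j!$. The terms of order at least two therefore sum to at most $4\lambda^2$, and
$$g(\lambda)^n\le\exp\big(2n\lambda\langle X,\rho\rangle+2n\lambda\sqrt Q+4n\lambda^2\big).$$

Substitute these bounds into (4), and use $2n\lambda\sqrt Q-\kappa Q\le n^2\lambda^2/\kappa$ and $4n\le2sr+2n^2/(sr)$. This gives
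$$\int e^{2\lambda\langle X,y-n\rho\rangle}d\tilde\mu(y)\le4^{rd}\exp\Big(\lambda^2\Big(15sr+\frac{102n^2}{sr}\Big)\Big).$$
Take $\lambda=32rd/(n\alpha)$. For large $C_1,C_2$, we have $\lambda\le1/2$, and the exponent on the right is at most $1024\,rd\,(15/C_2^2+102/C_1)\le rd$. By Markov's inequality,
$$\tilde\mu\{\langle X,y-n\rho\rangle>n\alpha/2\}\le4^{rd}e^{-31rd}.$$

By Proposition A.1, $\mathcal X$ has a $1/4$-net in operator norm of size at most $17^{8rd}$. The difference between an element of $\mathcal X$ and its nearest net point has rank at most $4r$, so it lies in $\frac14(\mathcal X+\mathcal X)$. Hence $\|\cdot\|_{\mathcal X}$ is at most twice the maximum over the net, and
$$\tilde\mu\{\|y-n\rho\|_{\mathcal X}>n\alpha\}\le(4\cdot17^8e^{-31})^{rd}\le1/400.$$
The square root of an event's probability is a $1$-Lipschitz function of the wave function. By (3), the true probability of this event is at most $(1/20+1/20)^2=0.01$. Outside it,
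$$\|\hat\rho-\rho\|_1=\|\hat\rho-\rho\|_{\mathcal X}\le2\|y/n-\rho\|_{\mathcal X}\le2\alpha.\qquad\square$$

## 6 Optimality of Our Measurements

Let $0<\varepsilon\le1$, $0\le\delta\le\varepsilon/3$, and $\ell=\min\{d,\log(\varepsilon/\delta)\}$.

### 6.1 Trace Distance

**Theorem 6.1.** *Let $d\ge2$ and $\alpha\le2^{-9}$. Suppose a measurement of $n$ registers is $(\varepsilon,\delta)$-DP on product states and learns every $\rho\in\Theta_r$ to trace distance $\alpha$ with probability at least $2/3$. Then $n\ge c\,r\sqrt{d\ell}/(\alpha\varepsilon)$.*

We first bound what one register can reveal about a rotation of a subspace.

**Lemma 6.2.** *Let $(B_y)$ be an $(\varepsilon,\delta)$-DP measurement of a single register, with finitely many outcomes. Let $P$ be a projector of rank $m$, where $1\le m\le d/2$, and let $k=d-m$. Then*
$$\sum_y\|P^\perp B_yP\|_F\le136\,\varepsilon\sqrt{mk/\ell}.$$

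*Proof.* Let $q_y=\operatorname{Tr}B_y/d$. Comparing any state $\chi$ with $I/d$ in both directions gives
$$\sum_y\big(|\operatorname{Tr}B_y\chi-q_y|-2\varepsilon q_y\big)_+\le2\delta.$$
For unit vectors $a\in\operatorname{range}P$ and $b\in\operatorname{range}P^\perp$, apply this to the two pure states $(a\pm b)/\sqrt2$. We obtain
$$\sum_y\big(|\operatorname{Re}\langle b,B_ya\rangle|-2\varepsilon q_y\big)_+\le2\delta.\tag{5}$$

Now choose $a,b$ independently and uniformly, and put $M_y=P^\perp B_yP$. The variable $\|M_ya\|^2$ has mean $\|M_y\|_F^2/m$ and second moment at most twice its squared mean. By Paley–Zygmund, it is at least half its mean with probability at least $1/8$.

Given $a$, the variable $\langle b,M_ya\rangle$ is distributed as $\|M_ya\|b_1$, where $b_1$ is a coordinate of a uniform unit vector in $\mathbb C^k$. Since $\ell\le2k$, we have $|b_1|^2\ge\ell/(4k)$ with probability $(1-\ell/(4k))^{k-1}\ge e^{-\ell}$. The phase of $b_1$ is uniform and independent of its modulus. Therefore, with probability at least $e^{-\ell}/16$,
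$$|\operatorname{Re}\langle b,B_ya\rangle|\ge\tfrac14\|M_y\|_F\sqrt{\ell/(mk)}.$$
Taking expectations in (5) gives
$$\tfrac14\sqrt{\ell/(mk)}\sum_y\|M_y\|_F\le2\varepsilon+32e^\ell\delta\le34\varepsilon.\qquad\square$$

*Proof of Theorem 6.1.* Round the output to a finite set of states, increasing the error to at most $2\alpha$. Put $m=\min\{r,\lfloor d/2\rfloor\}\ge r/3$ and $k=d-m\ge d/2$. Let $P$ be a uniformly random projector of rank $m$, and let $p_y(P)$ be the probability of output $y$ on $(P/m)^{\otimes n}$. Define a smoothed trace-norm loss by
$$\eta=16\alpha,\qquad g(x)=\sqrt{x^2+\eta^2},\qquad F_y(P)=\operatorname{Tr}g(P-my).$$

For anti-Hermitian $A$, let $\partial_A$ denote differentiation along $u\mapsto e^{uA}Pe^{-uA}$ at $u=0$. These flows preserve the law of $P$. Summing over a Frobenius-orthonormal basis of such matrices and integrating by parts,
$$\mathbb E\sum_yp_y\sum_A\partial_A^2F_y=-\mathbb E\sum_y\sum_A(\partial_Ap_y)(\partial_AF_y).\tag{6}$$

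Both inner sums are independent of the basis, so we may evaluate them in a basis adapted to $P$. Matrices that commute with $P$ contribute zero. The remaining $2mk$ basis elements are
$$A=\frac{w\,ba^\dagger-\bar w\,ab^\dagger}{\sqrt2},\qquad w\in\{1,i\},$$
where $a$ and $b$ run over orthonormal bases of the ranges of $P$ and $P^\perp$. For these,
$$X_A:=[A,P]=\frac{w\,ba^\dagger+\bar w\,ab^\dagger}{\sqrt2},\qquad[A,X_A]=bb^\dagger-aa^\dagger.$$

*The left side of (6).* Work in an eigenbasis of $R=P-my$, with eigenvalues $\lambda_i$, and let $\Pi$ project onto the eigenvalues in $[-\eta,\eta]$. The function $g$ is convex, $|g'|\le1$, and $g''\ge1/(3\eta)$ on $[-\eta,\eta]$. The second-derivative formula for trace functions gives
$$\partial_A^2F_y=\sum_{i,j}\frac{g'(\lambda_i)-g'(\lambda_j)}{\lambda_i-\lambda_j}|(X_A)_{ij}|^2+\operatorname{Tr}\big(g'(R)[A,X_A]\big)\ge\frac{\|\Pi X_A\Pi\|_F^2}{3\eta}-2,$$
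where the quotient means $g''(\lambda_i)$ if the eigenvalues agree. Direct summation gives
$$\sum_A\|\Pi X_A\Pi\|_F^2=2\operatorname{Tr}(\Pi P)\operatorname{Tr}(\Pi P^\perp).$$
When $y$ is accurate, $\|R\|_1\le4\alpha m$, so $I-\Pi$ has rank at most $m/4$. The last display is then at least $\frac98mk$. Since $\eta\le1/32$, the left side of (6) is at least
$$\frac23\cdot\frac{9mk}{24\eta}-4mk\ge\frac{mk}{8\eta}.$$

*The right side of (6).* Every Hermitian $Y$ satisfies $\sum_A(\operatorname{Tr}YX_A)^2=2\|P^\perp YP\|_F^2$. Taking $Y=g'(R)$ gives $\sum_A(\partial_AF_y)^2\le2m$.

Let $(B_{i,y})_y$ be the measurement induced on register $i$ when all other registers hold $P/m$. It is $(\varepsilon,\delta)$-DP. By the product rule, $\partial_Ap_y=\frac1m\sum_i\operatorname{Tr}(B_{i,y}X_A)$. Cauchy–Schwarz and Lemma 6.2 bound the right side of (6) by
$$\frac2{\sqrt m}\,\mathbb E\sum_{i,y}\|P^\perp B_{i,y}P\|_F\le272\,n\varepsilon\sqrt{k/\ell}.$$
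Comparing the two sides gives $n\ge c\,m\sqrt{k\ell}/(\alpha\varepsilon)$, as required. $\square$

*Proof of Theorem 1.1.* The upper bound is Corollary 4.1 when $\ell=d$, and Theorem 5.1 otherwise. Even without privacy, learning every $\rho\in\Theta_r$ to a sufficiently small trace distance $\alpha$ with probability $0.99$ requires $\Omega(rd/\alpha^2)$ copies [SSW25, Theorem 1.1]. Theorem 6.1 supplies the other term. $\square$

### 6.2 Bures Distance

**Corollary 6.3.** *Let $r\ge2$, $d\ge3$, and $\alpha\le2^{-12}$. An $\varepsilon$-DP measurement that learns every $\rho\in\Theta_r$ to Bures distance $\alpha$ with probability $2/3$ needs $\Omega(rd/(\alpha^2\varepsilon))$ copies.*

*Proof.* Let $w=2^{22}\alpha^2\le1/4$, and let $J$ project onto the complement of a unit vector $e$. We use the measurement to learn a state $\sigma$ of rank at most $r-1$ on the range of $J$. Replace each copy by $ee^\dagger$ with probability $1-w$, obtaining copies of $\rho=(1-w)ee^\dagger+w\sigma$, and then measure.

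Fix an output event and a product state of all registers but one. The operator that the original measurement induces on the remaining register has eigenvalues within a factor $e^\varepsilon$ of each other. After the replacement step, changing that register changes the event's probability by a factor of at most $1+w(e^\varepsilon-1)$. The new procedure is therefore $2w\varepsilon$-DP on product states.

On success, $\rho=AA^\dagger$ and $\hat\rho=BB^\dagger$ for some $A,B$ with $\|A-B\|_F\le\alpha$. Since $\|JA\|_F=\sqrt w$,
$$\|\sigma-J\hat\rho J/w\|_1\le\alpha(2\sqrt w+\alpha)/w\le3\cdot2^{-11}.$$
The state on the range of $J$ nearest to $J\hat\rho J/w$ is thus within trace distance $2^{-9}$ of $\sigma$. Theorem 6.1 gives $n\ge c(r-1)(d-1)/(w\varepsilon)$. $\square$

## 7 Conclusions and Future Work

We determined the copy complexity of private tomography in trace distance up to constant factors, under both pure and approximate DP. The pure case shows that inverse sensitivity remains useful when the scores cannot be measured simultaneously.

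Our normalization depends on unitary symmetry. We do not know whether a comparable transformation exists for arbitrary families of states, or for an arbitrary robust measurement given as a black box. We also leave open an efficient implementation of (1), and the optimal rate in Bures distance under approximate DP.

## A Useful Facts and Proofs for Applications

### A.1 Packing Bounds

**Proposition A.1.** *The set $\Theta_r$ has dimension $8rd$, in the sense of Definition 3.2, for both $\Delta_{\rm tr}$ and $\Delta_{\rm B}$. The set $\mathcal X$ has a $1/4$-net in operator norm of size at most $17^{8rd}$.*

*Proof.* By comparing volumes, a $u$-separated subset of the unit ball of a real $D$-dimensional normed space has at most $(1+2/u)^D$ points.

If $\rho,\sigma\in\Theta_r$ and $\Delta_{\rm tr}(\sigma,\rho)\le t$, the singular value decomposition gives $(\sigma-\rho)/(2t)=AB^\dagger$ with $A,B\in\mathbb C^{d\times2r}$ of Frobenius norm at most one. For two such pairs,
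$$\|AB^\dagger-A'B'^\dagger\|_1\le2\max\{\|A-A'\|_F,\|B-B'\|_F\}.$$
Thus $s$-separated states give $s/(2t)$-separated pairs in a space of real dimension $8rd$. The same argument with operator norms bounds the size of a maximal $1/4$-separated subset of $\mathcal X$ by $17^{8rd}$.

For Bures distance, fix $A\in\mathbb C^{d\times r}$ with $AA^\dagger=\rho$. By Uhlmann's theorem, $\Delta_{\rm B}(\rho,\sigma)$ is the minimum of $\|A-B\|_F$ over $B\in\mathbb C^{d\times r}$ with $BB^\dagger=\sigma$. Choose a minimizer for each $\sigma$. An $s$-separated subset of a ball of radius $t$ then gives $s$-separated matrices within distance $t$ of $A$. There are at most $(1+2t/s)^{2rd}$ of them. $\square$

### A.2 Robust Tests for Bures Distance

We combine the bounded test statistic of Baraud and Birgé [BB18] with the following theorem of Fuchs and Caves [FC95]. If measuring $\sigma,\sigma'$ in an orthonormal basis gives distributions $p,q$, then $\|\sqrt p-\sqrt q\|_2\le\Delta_{\rm B}(\sigma,\sigma')$, with equality for some basis.

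**Proposition A.2.** *For $0<a\le1/16$, the pair $(\Theta_r,\Delta_{\rm B})$ has $(\alpha^2/64,a,\alpha)$-robust tests.*

*Proof.* Let $t=\Delta_{\rm B}(\sigma,\sigma')\ge\alpha/2$, and use a basis attaining equality. Define vectors, coordinatewise, by
$$f=\sqrt q-\sqrt p,\qquad g=\sqrt q+\sqrt p,\qquad\psi=f/g,$$
with $\psi=0$ where $g=0$. Then $|\psi|\le1$, $\sum fg=0$, and $\|\sqrt p\,\psi\|_2\le\|f\|_2=t$. Let $X=\frac12\operatorname{diag}(\psi)$. Since $p=(g-f)^2/4$,
$$\sum p\psi=\tfrac14\sum(fg-2f^2+f^2\psi)\le-t^2/4.$$

If $\Delta_{\rm B}(\rho,\sigma)\le t/20$, the outcome distribution $u$ of $\rho$ satisfies $\sqrt u=\sqrt p+e$ with $\|e\|_2\le t/20$. Hence
$$\sum u\psi\le-\frac{t^2}4+2t\|e\|_2+\|e\|_2^2\le-\frac{t^2}8,\qquad\sum u\psi^2\le(t+\|e\|_2)^2\le2t^2.$$
Using $\exp(x)\le1+x+x^2$ for $|x|\le1$,
$$\operatorname{Tr}\rho\exp(aX)\le1-\frac{at^2}{16}+\frac{a^2t^2}2\le\exp(-at^2/32)\le\exp(-a\alpha t/64).$$
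Exchanging $\sigma$ and $\sigma'$ negates $X$ and proves the other inequality. $\square$
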